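# Metric MDS is optimally robust to high-dimensional noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric multidimensional scaling (MDS) maps noisy high-dimensional data to a disk whose shape does not depend on the data. This has been read as a curse of dimensionality. For classes at distance $D$ and noise level $\sigma$, metric MDS is reported to break down at $d\asymp D^2/\sigma^2$ noise dimensions, and non-metric MDS only at $d\asymp D^4/\sigma^4$. We prove that on $n$ points, every global minimizer of metric MDS separates the classes up to $d\asymp nD^4/\sigma^4$, and that for Gaussian noise no method based on the distances goes further. The noise fixes the shape of the embedding, but the signal still decides which point goes where. We characterize the limit of this assignment for every bounded signal distribution. Beyond $d\asymp D^4/\sigma^4$, the radius of a point records only the norm of its noise, equidistant classes form an exact pie chart, and a line segment is drawn as a closed loop. We also prove that every local minimum separates the classes when $d=O(D^2/\sigma^2)$, and that deflating the distances extends this guarantee to $d\ll D^4/\sigma^4$.

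## 1 Introduction

Metric MDS places $n$ points in the plane so that their distances fit given distances in the least-squares sense. If all given distances are equal and $n$ is large, the solution is a disk with an explicit density (Mattner, 1992; Buja et al., 1994). Damrich & Kobak (2026) proved that the same disk appears when the distances are merely concentrated, as happens under high-dimensional noise. They concluded that metric MDS is uninformative on such data. Using heuristics and simulations, they placed the collapse of its $k$-nearest-neighbor ($k$NN) accuracy at $d\asymp D^2/\sigma^2$, against $d\asymp D^4/\sigma^4$ for non-metric MDS.

The disk, however, describes only the unlabeled point cloud. For equidistant input, all $n!$ ways of assigning the data to the points of this cloud have the same loss, so an arbitrarily weak signal can break the tie. Whether metric MDS is informative depends on whether the signal or the noise controls this assignment. Here we answer that question.

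This paper makes four contributions:

1. We prove that the global minimizers of metric MDS break down at $d\asymp nD^4/\sigma^4$, the best order possible for any distance-based method.
2. We characterize the joint limit of the signal, the noise norms and the embedding.
3. We solve the limit problem under strong noise for equidistant classes and for one-dimensional signals.
4. We give guarantees for all local minima, and show how the $D^2/\sigma^2$ scaling arises from the optimizer.

## 2 Related Work

The response of stress minimization to nearly constant input is known as indifferentiation (Buja & Swayne, 2002). Hughes & Lowe (2002) described a related ring artifact for the squared stress. The closest work is Damrich & Kobak (2026), whose model and stability identity we use. Their perturbation bound concerns the unlabeled embedding and is consistent with our results.

For classical MDS, which is a spectral method, the effect of high-dimensional noise is well studied (Peterfreund & Gavish, 2021; Little et al., 2019; see Zeng et al., 2026, for a review). The scale $nD^4/\sigma^4$ is familiar from spiked matrices and Gaussian mixtures (Baik et al., 2005; Ndaoud, 2022). From that literature we borrow the linearization of kernel matrices (El Karoui, 2010) and the separate treatment of the Gram diagonal. We know of no earlier recovery threshold for stress minimization under this kind of noise.

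Large-sample limits of stress-type losses with a fixed dissimilarity were studied by Trosset & Priebe (2024) and Murray & Pickarski (2024). The latter view MDS as a Gromov–Wasserstein projection. In our setting the limiting dissimilarity is constant, and all information lies in lower-order terms.

Recent landscape theorems concern the squared stress with exact distances and extra embedding dimensions (Criscitiello, 2026; Yan & Zhao, 2026). Our treatment of local minima is closer to work on interaction energies, where second variations give dimension bounds (Balagué et al., 2013) and phase separation (Cicalese et al., 2016).

## 3 Background

**Noise model.** The data are
$$x_i=(Dy_i,\ \sigma\xi_i)\in\mathbb R^{q+d},\qquad i=1,\dots,n.$$
The signals $y_i$ are i.i.d. from a fixed distribution $P$ on $\mathbb R^q$ with bounded support. The entries of the $\xi_i\in\mathbb R^d$ are i.i.d. and independent of the signals. Their law is fixed and has a density, mean 0, variance 1 and a finite eighth moment. This covers Gaussian, uniform and centered exponential noise. The matrix $\mathbf D$ has entries $D_{ij}=\|x_i-x_j\|$.

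We call $P$ a *mixture* if it puts masses $p_1,\dots,p_K>0$ on distinct points $c_1,\dots,c_K$, the classes. The *$k$NN accuracy* of an embedding is the fraction of points whose class wins the vote among their $k$ nearest other points.

**Metric MDS.** Given symmetric targets $T_{ij}$, metric MDS minimizes the stress
$$L(\mathbf Z)=\frac1{n^2}\sum_{i\ne j}\big(\|z_i-z_j\|-T_{ij}\big)^2,\qquad z_i\in\mathbb R^2 .$$
Rescaling the targets only rescales the minimizers. Unless stated otherwise, $T_{ij}=D_{ij}/\sqrt{2d\sigma^2}$. Configurations are always centered, and $\mu_{\mathbf Z}$ denotes the empirical measure. For positive targets, the points of a local minimum are distinct (de Leeuw, 1984).

**The limiting disk.** Let $R=\pi/4$, and let $\mathbb B$ be the closed disk of radius $R$. Among centered probability measures, $S[\mu]=\iint(\|z-z'\|-1)^2\,d\mu\,d\mu$ is uniquely minimized by
$$\rho^*(z)=\frac{1}{2\pi R\sqrt{R^2-\|z\|^2}},\qquad \|z\|<R .$$
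Put $S^*=S[\rho^*]$ and $h^*(z)=\int\|z-z'\|\,d\rho^*(z')$. The quadratic stability lemma of Damrich & Kobak (2026) states that, for centered $\mu$ with finite variance,
$$S[\mu]-S^*=2D_E^2(\mu,\rho^*)+\int g\,d\mu,\qquad g(z)=2\|z\|^2+4R^2-4h^*(z).\tag{1}$$
Here $g\ge0$, with $g=0$ on $\mathbb B$, and $D_E^2(\mu,\nu)=-\iint\|z-z'\|\,d(\mu-\nu)\,d(\mu-\nu)$ is the squared energy distance. It is positive for $\mu\neq\nu$, because the Euclidean distance is strictly conditionally negative definite.

**Notation.** We write $a\ll b$ for $a/b\to0$, $W_2$ for the quadratic Wasserstein distance, and $\Phi$ for the standard normal distribution function. Constants $c,C>0$ may change from line to line.

## 4 Metric MDS attains the optimal noise threshold

**Theorem 1 (Noise threshold).** *Fix a mixture $P$, a noise law, $k\ge1$ and $\epsilon>0$. There is a constant $C$ such that the following holds whenever $n\ge C$ and $D/\sigma\ge C$.*

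*(a) If $d\le C^{-1}nD^4/\sigma^4$, then with probability at least $1-\epsilon$, every global minimizer of metric MDS has $k$NN accuracy at least $1-\epsilon$.*

*(b) If $d\ge C\,nD^4/\sigma^4$ and the noise is Gaussian, then every embedding computed from $\mathbf D$ has expected $k$NN accuracy at most $\max_l p_l+\epsilon$.*

The proof is completed in Appendix D. No relation between $n$ and $D/\sigma$ is assumed. In particular, the theorem covers a large fixed $n$ with $D$ and $d$ growing, where it gives the exponent 4 for metric MDS. By part (b), non-metric MDS can improve on this threshold by at most a constant factor.

Part (a) has three obstacles. Near the threshold, the signal changes the stress by about $(nd)^{-1/2}$.

- The error of the continuum approximation can be far larger than this. We cancel it exactly by comparing a minimizer with its own permutations.
- The inner products of the noise vectors change each target by about $d^{-1/2}$. We gain the missing factor $\sqrt n$ from the fact that a Euclidean distance matrix has only one positive eigenvalue.
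- The noise norms really do change the stress by about $d^{-1/2}$, so they dominate the signal. We show that they determine only the radii and leave the angles free.

## 5 Noise sets the radius and signal sets the angle

Let $v^2$ be the variance of $\xi_{11}^2$. Define the standardized noise norms and two scale parameters by
$$a_i=\frac{\|\xi_i\|^2-d}{v\sqrt d},\qquad \tau=\frac{D^2}{4d\sigma^2},\qquad \theta=\frac{D^2}{v\sigma^2\sqrt d}.$$
We describe an embedding by the empirical measure $\gamma_{\mathbf Z}$ of the triples $(y_i,a_i,z_i)$.

Let $\Gamma$ be the set of laws of $(Y,N,Z)$ with $(Y,N)\sim P\otimes\mathcal N(0,1)$ and $Z\sim\rho^*$. Let $\Gamma_0\subset\Gamma$ consist of the laws under which $\|Z\|$ is an increasing function of $N$, that is,
$$\|Z\|=R\sqrt{1-\Phi(-N)^2}.\tag{2}$$
With primes denoting an independent copy, put
$$A(\gamma)=\mathbb E\big[\|Y-Y'\|^2\,\|Z-Z'\|\big],\qquad B(\gamma)=\mathbb E\big[(N+N')\,\|Z-Z'\|\big].$$
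Since $h^*(z)=\|z\|^2/2+R^2$ on $\mathbb B$, we have $B(\gamma)=\mathbb E[N\|Z\|^2]$ for $\gamma\in\Gamma$.

**Theorem 2 (Limiting labeled embedding).** *Let $n\to\infty$ and $D/\sigma\to\infty$, with $D^2/\sigma^2\ll d\ll nD^4/\sigma^4$ and $\theta\to\theta_0\in[0,\infty]$. Define*
$$\Gamma^*=\begin{cases}\operatorname{argmax}_{\Gamma}\,(A+B/\theta_0)&\text{if }\theta_0>0,\\ \operatorname{argmax}_{\Gamma_0}A&\text{if }\theta_0=0.\end{cases}$$
*Then $W_2(\gamma_{\mathbf Z},\Gamma^*)\to0$ in probability, uniformly over all $\mathbf Z$ with $L(\mathbf Z)\le\min L+o(\tau)$.*

The proof is in Appendix A. For $d\ll D^4/\sigma^4$, the limit solves a Gromov–Wasserstein problem (Mémoli, 2011) between the signal and the disk. For $d\gg D^4/\sigma^4$, the radius is independent of the signal. In two basic cases we can then identify the limit completely.

**Theorem 3 (Pie charts and loops).** *Let $\theta_0=0$ and $\gamma\in\Gamma^*$.*

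*(a) If $P$ is a mixture of equidistant classes, then $\mathbb B$ splits into $K$ sectors with angles $2\pi p_1,\dots,2\pi p_K$ such that, almost surely, $Y=c_l$ exactly when $Z$ lies in sector $l$.*

*(b) If $q=1$ and $P$ has a continuous distribution function $F$, then after a rotation $|\arg Z|=\pi F(Y)$ almost surely, where $\arg Z\in(-\pi,\pi]$.*

The proof is in Appendix B. In case (b), the order of the signal can be read off from the angle. However, the signal is drawn twice, as two mirror images that close up into a loop.

> **Metric MDS under strong noise:** For $D^4/\sigma^4\ll d\ll nD^4/\sigma^4$, the optimal embedding is a polar plot. The radius shows the noise norm and the angle shows the signal. Three equally likely, equidistant classes occupy three sectors of $120^\circ$.

## 6 Local minima and the $D^2$ scaling

Practical algorithms find only local minima. In a smaller range of $d$, all of these separate the classes.

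**Theorem 4 (Every local minimum separates).** *Fix a mixture $P$ and $k\ge1$, and let $n\to\infty$ and $D/\sigma\to\infty$. The smallest $k$NN accuracy among all local minima of the stress tends to 1 in probability in each of the following cases:*

*(a) $d=O(D^2/\sigma^2)$;*

*(b) $d\ll D^4/\sigma^4$, and the targets are the deflated distances $\max(D_{ij}^2-2d\sigma^2,\ \sigma^2)^{1/2}$.*

Damrich & Kobak (2026) asked whether distance deflation (Li et al., 2025) lets metric MDS match non-metric MDS. Part (b) shows that, for class separation with known $\sigma$, the simplest deflation reaches the $D^4/\sigma^4$ scale at every local minimum.

Part (a) allows any constant, so even the worst local minimum does not collapse at a fixed multiple of $D^2/\sigma^2$ as $n$ grows. That scale does appear when $n$ and the number of iterations are bounded. With $u(z)=z/\|z\|$ and $u(0)=0$, the standard SMACOF iteration is
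$$z_i\leftarrow\frac1n\sum_jT_{ij}\,u(z_i-z_j).$$

**Proposition 5 (Random initialization).** *Fix $n$, an iteration count $t$, and an initial configuration of distinct points chosen independently of the data. If $d\to\infty$ and $d\gg D^2/\sigma^2$, then the first $t$ iterates of SMACOF converge in probability to those for the targets $T_{ij}=1$.*

Both results are proved in Appendix C. Thus, for large fixed $n$ and $D^2/\sigma^2\ll d\ll D^4/\sigma^4$, randomly initialized SMACOF with a fixed budget ignores the data, while the minimizer of its loss classifies almost perfectly. This agrees with the exponent near 2 that Damrich & Kobak (2026) measured from random initializations.

## 7 Discussion

Distance concentration erases the shape of a metric MDS embedding long before it erases the information in it. The shape becomes universal beyond $D^2/\sigma^2$, the radius is lost beyond $D^4/\sigma^4$, and the classes mix only at $nD^4/\sigma^4$.

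This does not make the embedding geometrically faithful. The classes fill the disk without gaps, so they are invisible in an uncolored plot, and a linear trend can look like a cycle. The better distance preservation reported for non-metric MDS is therefore compatible with our results.

**Future work.** Theorems 1(a) and 2 concern the loss function, and we do not prove that SMACOF reaches its minimum from any particular initialization. It remains open how the threshold for the worst local minimum depends on $n$. We have also not determined the limit of non-metric MDS, for which we prove only the impossibility result in Theorem 1(b).

## A The limit of the labeled embedding

By rescaling, we take $\sigma=1$ in all proofs.

### A.1 Stability in Wasserstein distance

**Lemma 6.** *If $\mu$ is centered and $\mathcal E=S[\mu]-S^*\le1$, then $W_2(\mu,\rho^*)^3\le C\mathcal E$.*

*Proof.* We may assume $\mathcal E>0$. Put $\ell=\mathcal E^{1/3}$.

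**Step 1: Mass outside the disk.** The measure $\rho^*$ is the planar projection of the uniform measure on a sphere of radius $R$. Its one-dimensional projections are therefore uniform on $[-R,R]$. For $X$ uniform on this interval,
$$2R\,\mathbb E|s-X|=s^2+R^2-(|s|-R)_+^2 .$$
For a uniform unit vector $e$ we have $\|z\|=2R\,\mathbb E|e\cdot z|$. Computing $h^*$ from these identities gives $g(z)=4\,\mathbb E(|e\cdot z|-R)_+^2$.

Let $x=(\|z\|-R)_+$. If $x>0$ and $e$ is within angle $\sqrt{x/(R+x)}$ of $z$, then $e\cdot z-R\ge x/2$. Hence $g(z)\ge c\,x^2\min(1,\sqrt x)$. Splitting at $x=\ell$ and using (1),
$$\int(\|z\|-R)_+^2\,d\mu\le\ell^2+C\mathcal E\ell^{-1/2}\le C\ell^2 .$$

**Step 2: Smoothing and folding.** Let $\Pi(z)=z$ on $\mathbb B$ and $\Pi(z)=R^2z/\|z\|^2$ outside. This map is 1-Lipschitz, and $\|\Pi(z)-z\|\le2(\|z\|-R)_+$.

Let $G_\ell=\mathcal N(0,\ell^2I)$, and let $\mu_\ell$ and $\rho_\ell$ be the images of $\mu*G_\ell$ and $\rho^**G_\ell$ under $\Pi$. By Step 1,
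$$W_2(\mu,\mu_\ell)+W_2(\rho^*,\rho_\ell)\le C\ell .$$
Since $\rho^*$ is bounded below on $\mathbb B$ and $\ell\le1$, the density of $\rho_\ell$ is at least $c$ on $\mathbb B$.

**Step 3: A dual Sobolev bound.** The squared energy distance is a constant multiple of $\int|\hat\mu-\hat\rho^*|^2\|\zeta\|^{-3}d\zeta$ (Székely & Rizzo, 2013). Also $\|\zeta\|e^{-\ell^2\|\zeta\|^2}\le1/\ell$. So Plancherel's theorem, Cauchy–Schwarz and (1) give
$$\Big|\int\phi\;d\big((\mu-\rho^*)*G_\ell\big)\Big|\le C\sqrt{\mathcal E/\ell}\;\|\nabla\phi\|_{L^2(\mathbb R^2)}=C\ell\,\|\nabla\phi\|_{L^2(\mathbb R^2)}$$
for compactly supported Lipschitz $\phi$. A cutoff extends this to $\phi=\varphi\circ\Pi-\varphi(0)$ with $\varphi\in C^1(\mathbb R^2)$, because then $\phi(z)=O(1/\|z\|)$.

Inversion preserves the planar Dirichlet integral, so $\|\nabla\phi\|_{L^2(\mathbb R^2)}^2=2\|\nabla\varphi\|_{L^2(\mathbb B)}^2$. It follows that
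$$\Big|\int\varphi\,d(\mu_\ell-\rho_\ell)\Big|\le C\ell\,\|\nabla\varphi\|_{L^2(\rho_\ell)} .$$
Peyre (2018) proved that
$$W_2(\nu,\nu')\le2\sup\Big\{\int\varphi\,d(\nu'-\nu):\ \|\nabla\varphi\|_{L^2(\nu)}\le1\Big\}.$$
Thus $W_2(\rho_\ell,\mu_\ell)\le C\ell$, and the triangle inequality finishes the proof. ∎

### A.2 Expansion of the stress

For $n\times n$ matrices, write $\langle M,M'\rangle=n^{-2}\sum_{ij}M_{ij}M'_{ij}$ and $|M|=\langle M,M\rangle^{1/2}$. Let $r(\mathbf Z)$ be the matrix of distances $\|z_i-z_j\|$. Put $\varepsilon_{ij}=T_{ij}-1$ for $i\ne j$, $\varepsilon_{ii}=0$ and $\Delta=|\varepsilon|$. Expanding the square gives
$$L(\mathbf Z)=S[\mu_{\mathbf Z}]-2\langle\varepsilon,r(\mathbf Z)\rangle+\text{const},\tag{3}$$
where the constant does not depend on $\mathbf Z$. Finally, let $\beta=v/(4\sqrt d)$, so that $\tau=\beta\theta$.

**Lemma 7.** *Under the assumptions of Theorem 2, $\Delta=O_P(\tau+\beta)$. Moreover, uniformly in $\mathbf Z$,*
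$$\langle\varepsilon,r(\mathbf Z)\rangle=\tau A(\gamma_{\mathbf Z})+\beta B(\gamma_{\mathbf Z})+o_P(\tau)\,|r(\mathbf Z)| .$$

*Proof.* For $i\ne j$ we have $T_{ij}=\sqrt{1+2t_{ij}}$, where
$$t_{ij}=\tau\|y_i-y_j\|^2+\beta(a_i+a_j)-\frac{\xi_i\cdot\xi_j}{2d}.$$
The moment assumption gives $\mathbb Et_{ij}^4\le C(\tau+\beta)^4$. Since $|\varepsilon_{ij}|\le2|t_{ij}|$, the bound on $\Delta$ follows. We also have $\varepsilon_{ij}=t_{ij}-\varepsilon_{ij}^2/2$. The error term in the lemma is therefore $-\langle E,r(\mathbf Z)\rangle$, where $E$ has zero diagonal and
$$E_{ij}=\frac{\xi_i\cdot\xi_j}{2d}+\frac{\varepsilon_{ij}^2}2 .$$
The second summand has Frobenius norm $O_P(n\tau^2+n/d)$.

For the first summand, let $\Xi_I$ be the matrix with rows $\xi_i$ for $i\in I$ and zero rows otherwise. The off-diagonal part of the Gram matrix is four times the average of $\Xi_I\Xi_{I^c}^\top$ over all $I\subset\{1,\dots,n\}$, and the two factors are independent.

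We use Theorem 1.1 of Vershynin (2011). It states that if $M$ is deterministic, $X$ has independent centered entries with bounded moments of some order above four, and $MX$ has size $n_1\times n_2$, then $\mathbb E\|MX\|_{\rm op}\le C\|M\|_{\rm op}(\sqrt{n_1}+\sqrt{n_2})$. Applying it twice,
$$\mathbb E\|\Xi_I\Xi_{I^c}^\top\|_{\rm op}\le C\sqrt n\;\mathbb E\|\Xi_I\|_{\rm op}\le C\sqrt n\,(\sqrt n+\sqrt d).$$
Since $d\ll nD^4$, $D\to\infty$ and $\tau\to0$, we obtain
$$\|E\|_{\rm op}/n=O_P\big((nd)^{-1/2}+d^{-1}+\tau^2\big)=o_P(\tau).$$

The matrix $r=r(\mathbf Z)$ is conditionally negative semidefinite, so it has at most one positive eigenvalue. Its trace is zero. Its nuclear norm is therefore twice its largest eigenvalue, and so at most $2n|r|$. This yields $|\langle E,r\rangle|\le2|r|\,\|E\|_{\rm op}/n$. ∎

### A.3 Proof of Theorem 2

It suffices to show that every subsequence has a further subsequence along which the claim holds almost surely. We use only countably many convergences in probability, all of which concern the data alone, so we may assume that they hold almost surely. One of them is that the empirical measure of $(y_i,a_i)$ tends to $P\otimes\mathcal N(0,1)$ in $W_2$. This follows from the central limit theorem and $\mathbb Ea_i^4\le C$.

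Fix such a realization, and any sequence of configurations with $L(\mathbf Z)\le\min L+o(\tau)$. Comparison with the zero configuration gives $|r(\mathbf Z)|=O(1)$.

**Step 1: The unlabeled embedding.** Let $\omega=W_2(\mu_{\mathbf Z},\rho^*)$. Sampling from $\rho^*$ and centering shows that some configuration $\mathbf Z^0$ has $S[\mu_{\mathbf Z^0}]\le S^*+1/n$. By (3),
$$S[\mu_{\mathbf Z}]-S^*\le1/n+o(\tau)+2\Delta\,|r(\mathbf Z)-r(\mathbf Z^0)|,$$
and the right side tends to zero.

Number the points of $\mathbf Z^0$ by an optimal matching to $\mathbf Z$. Lemma 6, applied to $\mathbf Z^0$, gives
$$|r(\mathbf Z)-r(\mathbf Z^0)|\le2W_2(\mu_{\mathbf Z},\mu_{\mathbf Z^0})\le2\omega+Cn^{-1/3}.$$
Applied to $\mathbf Z$, it then gives $\omega^3\le C(1/n+\tau+\Delta\omega+\Delta n^{-1/3})$. Thus
$$\omega\le C\big(n^{-1/3}+\tau^{1/3}+\Delta^{1/2}\big)\to0 .\tag{4}$$

The sequence $\gamma_{\mathbf Z}$ is therefore precompact in $W_2$. Pass to a subsequence with limit $\gamma\in\Gamma$. We must show that $\gamma\in\Gamma^*$. Note that $A$ and $B$ are $W_2$-continuous, since the signals are bounded.

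**Step 2: Comparison with permutations.** If $\mathbf Z'$ is a permutation of $\mathbf Z$, then $S[\mu_{\mathbf Z'}]=S[\mu_{\mathbf Z}]$. So (3) and Lemma 7 give
$$A(\gamma_{\mathbf Z})+B(\gamma_{\mathbf Z})/\theta\ \ge\ A(\gamma_{\mathbf Z'})+B(\gamma_{\mathbf Z'})/\theta-o(1).\tag{5}$$

We call the points of $\mathbf Z$ *sites*, and build permutations by the following *matching rule*. Suppose that two lists of length $n'$ are each divided into a fixed number of types. Suppose also that the type frequencies are within $\eta$ of the marginals of a probability table $(w_{st})$. Form $\lfloor n'(w_{st}-\eta)_+\rfloor$ pairs of each type $(s,t)$, and match the remaining items arbitrarily. The joint frequencies are then $w_{st}+O(\eta+1/n')$.

**Step 3: The case $\theta_0>0$.** Let $\gamma'\in\Gamma$. Partition the $(y,a)$-space and the plane into finitely many continuity sets of the limiting marginals. Match data points to sites using the table induced by $\gamma'$. Refining the partitions slowly enough gives permutations with $\gamma_{\mathbf Z'}\to\gamma'$ weakly. The convergence also holds in $W_2$, since both marginals converge in $W_2$.

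If $\theta_0>0$, the limit of (5) shows that $\gamma\in\Gamma^*$. From now on, $\theta_0=0$.

**Step 4: Thin blocks.** We have $n^{-1/2}\ll\theta$, $\beta/\theta=v^2/(4D^2)\to0$ and $\tau=\beta\theta\ll\theta^2$. We can therefore choose deterministic integers $m$ and numbers $\kappa$ with
$$n^{-1/3}+\tau^{1/3}+\beta^{1/2}\ \ll\ 1/m\ \ll\ \kappa\ \ll\ \sqrt\theta .$$
Now $\Delta=O_P(\beta)$, so (4) gives $m\omega\to0$. Also $m/n\to0$.

Attach to site $j$ the number $h_j=\frac1n\sum_{j'}\|z_j-z_{j'}\|$. If $\mathbf Z'$ puts data point $i$ at site $j(i)$, then exactly
$$B(\gamma_{\mathbf Z'})=\frac2n\sum_ia_i\,h_{j(i)} .$$
The maximum $B_{\max}$ over permutations is attained by matching in sorted order.

Sort the data by $a_i$ and the sites by $h_j$. In both lists, put rank $j$ into block $\lceil mj/n\rceil$. Call a block *good* if its $a$-values and its $h$-values each vary by at most $\kappa$.

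For fixed $\Lambda$, at most $4\Lambda/\kappa=o(m)$ blocks with all values in $[-\Lambda,\Lambda]$ fail to be good. The empirical laws of the $a_i$ and the $h_j$ are tight, so all but $o(m)$ blocks are good.

Any permutation that differs from the sorted one only by rearrangements within good blocks satisfies
$$B(\gamma_{\mathbf Z'})\ge B_{\max}-2\kappa^2=B_{\max}-o(\theta).\tag{6}$$
Indeed, the changes of $h$ sum to zero within a block. We may thus subtract the smallest $a$-value of the block, after which each term changes by at most $\kappa^2$.

**Step 5: The blocks are equidistributed in angle.** Let $U'$ be uniform on $(0,1)$, and let $J$ be the site of rank $\lceil nU'\rceil$. Couple it with $Z^*\sim\rho^*$ so that $\mathbb E\|z_J-Z^*\|^2=\omega^2$.

The variable $U=1-\sqrt{1-\|Z^*\|^2/R^2}$ is uniform and independent of $\arg Z^*$. Moreover, $h^*(Z^*)=H(U)$ for the increasing function $H(s)=R^2(3-(1-s)^2)/2$.

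The triangle inequality gives $\mathbb E|h_J-H(U)|\le2\omega$. Monotone couplings are optimal on the line, so also $\mathbb E|h_J-H(U')|\le2\omega$. Hence
$$\tfrac12R^2\,\mathbb E\big[(1-U)\,|U-U'|\big]\le\mathbb E|H(U)-H(U')|\le4\omega=o(1/m).$$
Thus $m|U-U'|\to0$ in probability. Since $mU$ is uniform modulo 1 and $m/n\to0$, the block of $J$ equals $\lceil mU\rceil$ with probability tending to one.

Fix a partition of the plane into finitely many equal sectors. With probability tending to one, $z_J$ and $Z^*$ lie in the same sector. So the pair (block, sector) of a random site is within $o(1)$ of uniform in total variation.

**Step 6: Placing the signal.** Fix a partition of the support of $P$ into finitely many dyadic cells. The $y_i$ are independent of the $a_i$, and the block sizes tend to infinity. So, on average over blocks, the cell frequencies are within $o(1)$ of their $P$-probabilities.

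Let $\gamma'\in\Gamma_0$. Conditionally on $\lceil m\Phi(N)\rceil=b$, the variable $Y$ has law $P$, and by (2) the angle of $Z$ is uniform. Let $w^{(b)}$ be the conditional table of the cell of $Y$ and the sector of $Z$. Apply the matching rule with $w^{(b)}$ in each good block $b$, and keep the sorted matching elsewhere.

By Step 5, the resulting law of (block, cell, sector) is within $o(1)$ of the corresponding law under $\gamma'$. Also by Step 5, the block of a random site determines its radius up to an error that vanishes in probability. Refining the cells and sectors slowly enough, the empirical law of $(y_i,z_i')$ converges to the law of $(Y,Z)$ under $\gamma'$. Hence $A(\gamma_{\mathbf Z'})\to A(\gamma')$.

**Step 7: Conclusion.** Combining (5) and (6),
$$A(\gamma_{\mathbf Z})-\frac{B_{\max}-B(\gamma_{\mathbf Z})}{\theta}\ \ge\ A(\gamma')-o(1).$$
The fraction is nonnegative, so $A(\gamma)\ge A(\gamma')$ for every $\gamma'\in\Gamma_0$.

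The fraction is also bounded, so $B(\gamma)=\lim B_{\max}$. By the construction in Step 3, this limit is at least $\max_\Gamma B$. Thus $\gamma$ maximizes $\mathbb E[N\|Z\|^2]$ for the given laws of $N$ and $\|Z\|$. The only such coupling is the increasing one, so $\gamma\in\Gamma_0$. Therefore $\gamma\in\Gamma^*$. ∎

## B Solutions of the limit problem

For a mixture, let $\gamma_l(\cdot)=\gamma(Y=c_l,\ Z\in\cdot)$. We say that $\gamma$ is *separated* if the measures $\gamma_l$ are mutually singular.

**Lemma 8.** *For every mixture $P$ and every $\theta_0\in[0,\infty]$, each $\gamma\in\Gamma^*$ is separated.*

*Proof.* Suppose that $\nu=\gamma_l\wedge\gamma_{l'}\ne0$ for some $l\ne l'$. Put
$$f(z)=\tfrac12\big(\cos\arg z-\mathbb E_\nu[\cos\arg Z\mid\|Z\|=\|z\|]\big).$$
Then $|f|\le1$. The signed measure $f\nu$ has total mass zero, and it is nonzero because $\nu\le\rho^*$ has a density.

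Replace $(\gamma_l,\gamma_{l'})$ by $(\gamma_l\pm f\nu,\ \gamma_{l'}\mp f\nu)$. This preserves the laws of $Z$ and of $(Y,\|Z\|)$. Then draw $N$ from its original conditional law given $(Y,\|Z\|)$. The resulting laws $\gamma^\pm$ lie in $\Gamma$, lie in $\Gamma_0$ if $\gamma$ does, and have $B(\gamma^\pm)=B(\gamma)$. But
$$\frac{A(\gamma^+)+A(\gamma^-)}2-A(\gamma)=-2\|c_l-c_{l'}\|^2\iint\|z-z'\|f(z)f(z')\,d\nu\,d\nu>0,$$
which contradicts maximality. ∎

For $f,f':\mathbb B\to[0,1]$, define
$$Q(f,f')=\iint\|z-z'\|f(z)f'(z')\,d\rho^*\,d\rho^*.$$

**Lemma 9 (Sectors are optimal).** *Suppose that $f$ and $f'$ have averages $p,p'\in(0,1)$ on almost every circle about the origin. Then $Q(f,f')$ is at least its value for the indicators of two sectors with angles $2\pi p,2\pi p'$ and a common bisector. If $f=f'$, equality forces $f$ to be the indicator of a sector. For two sectors, equality forces a common bisector.*

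*Proof.* On two fixed circles, $\|z-z'\|=\lambda(\alpha)$, where $\alpha\in[0,\pi]$ is the angle between $z$ and $z'$, and $\lambda'>0$ on $(0,\pi)$. Thus
$$\lambda(\alpha)=\lambda(\pi)-\int_0^\pi\mathbf 1[\alpha<s]\,\lambda'(s)\,ds .$$
Let $J_s$ be the integral of $f(z)f'(z')\mathbf 1[\alpha<s]$ over both angular coordinates.

The rearrangement inequality on the circle (Baernstein & Taylor, 1976; Friedberg & Luttinger, 1976) states that $J_s$ does not decrease when both functions are replaced by their symmetric decreasing rearrangements. Convolutions of symmetric decreasing functions are symmetric decreasing. So we may further replace the two functions, one after the other, by the indicators of centered arcs with the same integrals. Integrating over $s$ and both radii proves the inequality.

Suppose that $f=f'$ and equality holds. For almost every pair of circles, continuity in $s$ gives $J_s=4\pi ps-s^2$ for all small $s$. Divide by $2s$ and let $s\to0$. The product of the two restrictions of $f$ then has integral $2\pi p$, so both are the indicator of the same set $E$ of angles. Now
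$$J_s=4\pi ps-\int_0^s|E\,\triangle\,(E+t)|\,dt ,$$
so $|E\,\triangle\,(E+t)|=2t$ for small $t$. Hence $\mathbf 1_E$ has total variation 2, and $E$ is an arc up to a null set.

Finally, the convolution of $\lambda$ with the indicator of an arc increases strictly with the distance from the midpoint of that arc. This gives the last claim. ∎

*Proof of Theorem 3.* The laws in $\Gamma_0$ correspond to the couplings of $P$ and $\rho^*$ in which $Y$ is independent of $\|Z\|$.

(a) The function $f_l(z)=\mathbb P(Y=c_l\mid Z=z)$ has average $p_l$ on almost every circle. Up to a positive factor,
$$A=Q(1,1)-\sum_lQ(f_l,f_l).$$
A partition into sectors minimizes all terms of the sum at once. So every maximizer of $A$ minimizes each term, and Lemma 9 applies.

(b) Shift the signal so that $Y\ge0$. The quantity $\mathbb E[Y^2\|Z-Z'\|]=\mathbb E[Y^2]\,\mathbb E[h^*(Z)]$ is constant on $\Gamma_0$. With $f_t(z)=\mathbb P(Y>t\mid Z=z)$, it follows that
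$$A=\text{const}-2\int_0^\infty\!\!\int_0^\infty Q(f_t,f_{t'})\,dt\,dt' .$$
By Lemma 9, the coupling with $|\arg Z|=\pi F(Y)$ minimizes every integrand. Hence any maximizer minimizes almost every integrand. It then minimizes all of them, because $t\mapsto f_t$ is continuous in $L^1(\rho^*)$.

The equality cases of Lemma 9 show that the $f_t$ are indicators of sectors with a common bisector. After a rotation, almost surely $Y>t\iff|\arg Z|>\pi F(t)$ for all rational $t$. Since $F$ is continuous, the claim follows. ∎

## C Local minima

**Lemma 10 (Separation implies accuracy).** *Suppose that the $z_i$ are distinct and that the empirical measure of $(y_i,z_i)$ converges weakly to a separated law. Then the $k$NN accuracy tends to 1.*

*Proof.* Given $\epsilon>0$, choose disjoint compact sets $F_l$ with $\sum_l\gamma_l(F_l)>1-\epsilon$. Enlarge them to bounded open sets $O_l$ at mutual distance at least $s>0$. Call a point *regular* if it lies in the set $O_l$ of its own class. Eventually at most $\epsilon n$ points are irregular.

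Cover $\bigcup_l O_l$ by finitely many sets of diameter below $s$. This shows that all but $O(1)$ regular points have their $k$ nearest neighbors at distance below $s$. Such a neighbor has the correct class unless it is irregular.

Each point is among the $k$ nearest neighbors of at most $7k$ others, namely at most $k$ in each of seven equal cones around it (Stone, 1977). The error rate is thus at most $(7k+1)\epsilon+o(1)$. ∎

**Proposition 11.** *Let $M$ be a symmetric nonnegative $K\times K$ matrix with $2M_{ll'}>M_{ll}+M_{l'l'}$ for $l\ne l'$. Let point $i$ have class $l_i$, and suppose that the targets are positive and satisfy*
$$n^{-2}\sum_{i\ne j}(T_{ij}-M_{l_il_j})^2\to0\qquad(n\to\infty).$$
*Then, for any sequence of local minima, the empirical measures of $(l_i,z_i)$ are tight and all their limit points are separated.*

*Proof.* We proceed in four steps.

**Step 1: Optimality conditions.** The points are distinct, so the stress is smooth near the minimum. Stationarity reads
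$$z_i=\frac1n\sum_jT_{ij}\,u(z_i-z_j).$$
This bounds the second moments and gives tightness.

For $\phi\in\mathbb R^n$, move each $z_i$ with velocity $\phi_ie$. Summing the second derivatives over two orthonormal directions $e$ gives
$$\sum_{i\ne j}T_{ij}\frac{(\phi_i-\phi_j)^2}{\|z_i-z_j\|}\le2\sum_{i\ne j}(\phi_i-\phi_j)^2 .$$
Summing this over the coordinate vectors $\phi$ gives $\sum_{i\ne j}T_{ij}/\|z_i-z_j\|\le2n^2$.

**Step 2: Passing to the limit.** Let $\gamma$ be a limit point. With the convention $0\cdot\infty=0$, define
$$V_l(z)=\sum_{l'}M_{ll'}\int\frac{d\gamma_{l'}(z')}{\|z-z'\|},\qquad G_l(z)=\sum_{l'}M_{ll'}\int u(z-z')\,d\gamma_{l'}(z').$$
In both inequalities of Step 1, truncate the inverse distance at level $\Lambda$. Take $\phi_i=\phi(l_i,z_i)$ with $\phi$ bounded and continuous, and let $n\to\infty$. Extend to bounded measurable $\phi$ by density in $L^2(\gamma)$, and then let $\Lambda\to\infty$. We obtain $\sum_l\int V_l\,d\gamma_l\le2$ and
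$$\iint M_{ll'}\frac{(\phi(l,z)-\phi(l',z'))^2}{\|z-z'\|}\,d\gamma\,d\gamma\le4\int\phi^2\,d\gamma .\tag{7}$$

By the first of these bounds, $M_{ll'}u(z-z')$ is continuous $\gamma\otimes\gamma$-almost everywhere. Testing the stationarity equation against compactly supported continuous functions therefore gives $G_l(z)=z$ for $\gamma_l$-almost every $z$.

**Step 3: The potential on an overlap.** Suppose that $\nu=\gamma_l\wedge\gamma_{l'}\ne0$ for some $l\ne l'$. Since $M_{ll'}>0$, the energy
$$I=\iint\|z-z'\|^{-1}d\nu\,d\nu$$
is finite and positive. In particular, $\nu$ gives no mass to sets of finite length (Mattila, 1995, Theorem 8.7).

The set $\Omega=\{z:G_l(z)=z,\ V_l(z)<\infty\}$ has full $\nu$-measure. We have $\|u(x+h)-u(x)\|\le2\|h\|/\|x\|$ and $\operatorname{div}u(x)=1/\|x\|$. By dominated convergence, $G_l$ is differentiable at every $z\in\Omega$, with divergence $V_l(z)$.

If $\Omega$ accumulates at $z$ along two linearly independent directions, this derivative is the identity, so $V_l(z)=2$. Otherwise, one of the double cones $z+\{|h_1|<|h_2|/2\}$ and $z+\{|h_2|<|h_1|/2\}$ contains no point of $\Omega$ near $z$. Points with this property lie on countably many Lipschitz graphs (Mattila, 1995, Lemma 15.13), which are $\nu$-null.

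Thus $V_l=2$ holds $\nu$-almost everywhere, and likewise $V_{l'}=2$.

**Step 4: An unstable direction.** Take $\phi=d\nu/d\gamma_l$ on class $l$, $\phi=-d\nu/d\gamma_{l'}$ on class $l'$, and $\phi=0$ on the other classes. By Step 3, the left side of (7) expands to
$$4\int\phi^2\,d\gamma+2\,(2M_{ll'}-M_{ll}-M_{l'l'})\,I .$$
This exceeds the right side, a contradiction. ∎

*Proof of Theorem 4.* Rescale the unnormalized targets by $1/D$. In both cases,
$$\mathbb E\big|\|\xi_i-\xi_j\|^2-2d\big|/D^2\le C\sqrt d/D^2\to0 .$$
In case (a), pass to a subsequence with $2d/D^2\to s<\infty$, and put $M_{ll'}=\sqrt{\|c_l-c_{l'}\|^2+s}$. In case (b), put $M_{ll'}=\|c_l-c_{l'}\|$.

Since $(\sqrt x-\sqrt{x'})^2\le|x-x'|$, the hypothesis of Proposition 11 holds in probability, and so almost surely along a further subsequence. Proposition 11 and Lemma 10 then apply to every sequence of local minima. ∎

*Proof of Proposition 5.* The targets converge to 1 in probability. The SMACOF map is jointly continuous in the targets and the configuration wherever the points are distinct. So it suffices to show that a step $z_i\mapsto z_i^+$ with unit targets keeps the points distinct.

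The map $u$ is monotone, being a subgradient of the norm. Keeping only the terms with indices $i$ and $j$ gives
$$(z_i^+-z_j^+)\cdot(z_i-z_j)\ge2\|z_i-z_j\|/n>0 .\qquad∎$$

## D Proof of the noise threshold

*Proof of Theorem 1(a).* If the claim fails for every $C$, it fails along a sequence with $n,D\to\infty$ and $d\ll nD^4$. After passing to a subsequence, one of two cases holds.

If $d=O(D^2)$, Theorem 4(a) gives a contradiction.

Otherwise $d\gg D^2$ and $\theta$ converges in $[0,\infty]$. Along a further subsequence, the convergence in Theorem 2 is almost sure. By Lemma 8, all limit points of global minimizers are separated. By Lemma 10, their accuracy tends to 1, again a contradiction. ∎

*Proof of Theorem 1(b).* It suffices to consider sequences with $n,D\to\infty$ and $d\gg nD^4$. We show that $y_1$ cannot be predicted better than by guessing the largest class, even from $\mathbf D$ together with $x_2,\dots,x_n$. The $k$NN prediction is a possibly randomized function of this information, and the same argument applies to every index.

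Condition on $x_2,\dots,x_n$. Let $\Xi$ have rows $\xi_2,\dots,\xi_n$ and row space $\mathcal V$. Since $d\gg n$, we have $\Xi\Xi^\top\succeq(d/2)I$ with probability tending to one. On this event there are $b_l\in\mathcal V$ with
$$\Xi b_l=D^2(y_j\cdot c_l)_{j\ge2},\qquad\|b_l\|^2\le CnD^4/d\to0 .$$

Let $\eta$ be the projection of $\xi_1$ onto $\mathcal V$, and let $\chi=\|\xi_1-\eta\|^2$. These are independent, $\eta$ is standard Gaussian on $\mathcal V$, and $\chi$ is chi-squared with $d-n+1$ degrees of freedom.

The remaining distances are determined by $(x_1\cdot x_j)_{j\ge2}$ and $\|x_1\|^2$. If $y_1=c_l$, observing these is equivalent to observing
$$\eta'=\eta+b_l\qquad\text{and}\qquad\chi+s_l,\quad\text{where } s_l=D^2\|c_l\|^2-2\eta'\cdot b_l+\|b_l\|^2 .$$

The law of $\eta'$ is within $\|b_l\|$ of the law of $\eta$ in total variation. The density of $\chi$ is unimodal with maximum $O(d^{-1/2})$. So, given $\eta'$, the shift by $s_l$ changes the law of $\chi$ by at most $C|s_l|/\sqrt d=o_P(1)$ in total variation.

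For every class, the law of the observation is therefore within $o(1)$ of the law of $(\eta,\chi)$, which does not depend on the class. Hence every prediction of $y_1$ succeeds with probability at most $\max_lp_l+o(1)$. ∎
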